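\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Convergence Proof for High Order Methods\\
Approximating the Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each integer $p\ge1$, Armentano and Yakoubsohn defined an iteration which refines an approximate singular value decomposition (SVD) of a complex matrix. In the regular case, where the approximate singular values are nonzero and have distinct moduli, they gave an explicit test for convergence with order $p+1$. We give a short proof of their theorem, with the same test and the same thresholds. One identity of Sylvester type replaces the term by term expansion of the residuals and reduces all the cases $p\ge2$ to one scalar recurrence. We recover their error bounds except at two points, where an example shows that the printed bounds are false and we prove corrected ones. These are the constant for the initial error on the singular values when $p=1$, and the dimension factor for the thin SVD.
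\end{abstract}

\section{Introduction}

\subsection{Notations and main goal}

Fix $M\in\CC^{m\times n}$ and integers $1\le q\le\ell\le m$ with $q\le n$. A \emph{triplet} $(U,V,\Sigma)$ consists of $U\in\CC^{m\times\ell}$, $V\in\CC^{n\times q}$ and a real diagonal $\ell\times q$ matrix $\Sigma$, with diagonal entries $\sigma_1,\dots,\sigma_q$. Writing $E(W)=W^*W-I$, we consider the system
\begin{equation}\label{syst}
E(U)=0,\qquad E(V)=0,\qquad U^*MV-\Sigma=0 .
\end{equation}
The case $\ell=m$, $q=n$ is the full SVD, and the other cases are called thin. As in \cite{AY}, we attach three quantities to a triplet:
\begin{enumerate}
\item $\Delta=U^*MV-\Sigma$;
\item $\displaystyle\kappa(\Sigma)=\max\Bigl(1,\ \max_j\frac1{|\sigma_j|},\ \max_{j\ne k}\Bigl(\frac1{|\sigma_j-\sigma_k|}+\frac1{|\sigma_j+\sigma_k|}\Bigr)\Bigr)$;
\item $K(\Sigma)=\max(1,\max_j|\sigma_j|)$.
\end{enumerate}
The triplet is \emph{regular} if $\kappa(\Sigma)$ is finite.

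Let $\|A\|_{\rm r}=\max_i\sum_j|a_{ij}|$ and $\|A\|=\max(\|A\|_{\rm r},\|A^*\|_{\rm r})$. The norm $\|\cdot\|$ is submultiplicative and dominates the spectral norm $\|\cdot\|_2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{norms}
\|A\|_{\rm r}\le\sqrt\ell\,\|A\|_2,\qquad \|A\|\le\sqrt m\,\|A\|_2\qquad(A\in\CC^{m\times\ell},\ \ell\le m).
\end{equation}

Our goal is a short and self-contained proof of the main theorem of Armentano and Yakoubsohn \cite[Theorem 1.2]{AY}, on the convergence of the following method.

\subsection{Construction of the method of order $p+1$}

Let $p\ge1$. Denote by $s_p(u)$ and $c_p(u)$ the Taylor polynomials of order $p$ at $0$ of
\[
(1+u)^{-1/2}-1\qquad\text{and}\qquad u+(1+u^2)^{1/2}-1
\]
respectively. From a regular triplet one computes the following matrices.
\begin{enumerate}
\item $\Omega=s_p(E(U))$, $\Lambda=s_p(E(V))$ and $\Delta_1=(I+\Omega)(\Sigma+\Delta)(I+\Lambda)-\Sigma$.
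\item For $k=1,\dots,p$, the solution $(S_k,X_k,Y_k)$ of $\Delta_k-S_k-X_k\Sigma+\Sigma Y_k=0$ given by the formulas of Section \ref{sec-solve}, and then
\begin{gather}
\Theta_k=c_p(X_1+\dots+X_k),\qquad \Psi_k=c_p(Y_1+\dots+Y_k),\nonumber\\
\Delta_{k+1}=(I+\Theta_k)^*(\Sigma+\Delta_1)(I+\Psi_k)-\Sigma-(S_1+\dots+S_k).\label{Deltak}
\end{gather}
Here $S_k$ is real diagonal and $X_k$, $Y_k$ are skew Hermitian.
\end{enumerate}
With $S=S_1+\dots+S_p$, the method iterates the map
\[
H_p(U,V,\Sigma)=\bigl(U(I+\Omega)(I+\Theta_p),\ V(I+\Lambda)(I+\Psi_p),\ \Sigma+S\bigr).
\]
The residual of the new triplet is $\Delta_{p+1}$. Where the introduction of \cite{AY} differs from the body of that paper, we follow the body: $s_p$ is taken from its Section 3, and $S_k$ from its Proposition 4.1.

\subsection{Main result}

\begin{theorem}\label{main}
Let $p\ge1$ and take the constants of \cite{AY}:
\[
\begin{array}{|c|c|c|c|}
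\hline
 & p=1 & p=2 & p\ge3\\ \hline
a & 2 & 4/3 & 4/3\\ \hline
u_0 & 0.0289 & 0.046 & 0.0297\\ \hline
\gamma_1 & 6.1 & 9.41 & 10.2\\ \hline
\end{array}
\]
Let $(U_0,V_0,\Sigma_0)$ be a regular triplet, $\kappa=\kappa(\Sigma_0)$ and $K=K(\Sigma_0)$. Suppose that
\begin{equation}\label{test}
\eps:=\max\bigl((\kappa K)^a\|E(U_0)\|,\ (\kappa K)^a\|E(V_0)\|,\ \kappa^aK^{a-1}\|U_0^*MV_0-\Sigma_0\|\bigr)\le u_0 .
\end{equation}
Then the sequence $(U_{i+1},V_{i+1},\Sigma_{i+1})=H_p(U_i,V_i,\Sigma_i)$ is well defined and converges to a solution $(U_\infty,V_\infty,\Sigma_\infty)$ of \eqref{syst}, with $\Sigma_\infty$ nonnegative if $\Sigma_0$ is. For all $i\ge0$,
\begin{align}
\|U_i-U_\infty\|_2,\ \|V_i-V_\infty\|_2&\le\gamma_1\,2^{1-(p+1)^i}\eps,\label{bUV}\\
\|\Sigma_i-\Sigma_\infty\|&\le2.1\,(3/4)^i\,2^{1-(p+1)^i}\eps.\label{bS}
\end{align}
\end{theorem}

The bounds printed in \cite{AY} for $\|U_i-U_\infty\|$, $\|V_i-V_\infty\|$ and $\|\Sigma_i-\Sigma_\infty\|$ are $2^{1-(p+1)^i}\eps$ times $\gamma_1\sqrt\ell$, $\gamma_1\sqrt q$ and $\sigma$ respectively, where $\sigma=1.67$, $2.1$, $2.62$ in the three cases. By \eqref{norms}, Theorem \ref{main} implies them all, with two exceptions.
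\begin{enumerate}
\item For $p=1$ and $i=0$, the constant $1.67$ becomes $2.1$.
\item In the thin case, the factors $\sqrt\ell$ and $\sqrt q$ hold for the norm $\|\cdot\|_{\rm r}$. For the norm $\|\cdot\|$ they become $\sqrt m$ and $\sqrt n$, as in \cite[Theorem 5.2]{AY}.
\end{enumerate}
At both points the printed statement needs a correction.

\begin{example}
Let $n=\ell=q=1$, $z=m^{-1/2}(1,\dots,1)^T$ and $0<\eps\le u_0$. Take
\[
M=\frac{1+\eps}{1-\eps}\,z,\qquad U_0=\sqrt{1-\eps}\,z,\qquad V_0=\sqrt{1-\eps},\qquad\Sigma_0=1 .
\]
Then $\kappa=K=1$ and the three terms in \eqref{test} equal $\eps$. The limit $U_\infty$ is a unit multiple of $z$ and $|V_\infty|=1$, so $|\Sigma_\infty|=(1+\eps)/(1-\eps)$. Hence $\|\Sigma_0-\Sigma_\infty\|>2\eps$. Also $\|U_0-U_\infty\|\ge\eps\sqrt m/2$, which exceeds $\gamma_1\sqrt\ell\,\eps$ for large $m$.
\end{example}

\subsection{Outline of this paper}

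Section \ref{sec-related} discusses earlier work and explains where the simplification comes from. Sections \ref{sec-stiefel} and \ref{sec-diag} give elementary bounds for the two polynomials and for the linear equation. Section \ref{sec-conv} deduces Theorem \ref{main} from an estimate for one step of the method. This estimate is proved in Section \ref{sec-p1} for $p=1$ and in Section \ref{sec-p2} for $p\ge2$.

\section{Related works and discussion}\label{sec-related}

\subsection{Short overview on the refinement of the SVD}

Dongarra \cite{Do} refines one singular value and its vectors by a method related to Newton's. Davies and Smith \cite{DS} update a whole SVD with an error of order three. A quadratic method for certifying an SVD is due to van der Hoeven and Yakoubsohn \cite{HY}, and a test similar to \eqref{test} with $a=2$ appears in \cite{KMY} for diagonalization. Ogita and Aishima \cite{OA} give a quadratic refinement based on matrix products. Shiroma and Yamamoto \cite{SY} study its analogue for the symmetric eigenproblem by a fixed point argument.

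The correction $U\mapsto U(I+s_p(E(U)))$ goes back to Kovarik \cite{Ko} and to Bj\"orck and Bowie \cite{BB}. Bounding its residual through the positivity of Taylor coefficients, as we do in Lemma \ref{lem-s}, is known from the work of Kenney and Laub \cite{KL} on the matrix sign function.

\subsection{The Armentano--Yakoubsohn proof}

The only earlier proof we know is the one in Sections 3 to 9 of \cite{AY}. From it we keep the method, the formulas of Section \ref{sec-solve}, the induction on weighted residuals and the direct computation for $p=1$. None of its results is assumed.

The difficulty lies in the exponent $a=4/3$. Bounding a product such as $X\Sigma Y$ factor by factor costs a factor $K$ and leads to $a=2$. In \cite{AY} this is avoided by expanding $\Delta_{p+1}$ and regrouping the terms until $\Sigma$ occurs, at low orders, only through $X_k\Sigma-\Sigma Y_k$. The expansion is done once for $p=2$ and again for $p\ge3$. It needs a section of auxiliary lemmas, and a Maple file is supplied to help with the verification. Our proof differs on three points.
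\begin{enumerate}
\item We do not expand. The odd part of $c_p(u)$ is $u$, and this gives an exact identity (Lemma \ref{lem-id}) in which $\Sigma$ is multiplied only by the unitarity defects of $I+\Theta_k$ and $I+\Psi_k$. Its leading term for $k=1$ is the second order formula of Davies and Smith, see \cite[(2.3)]{AY}. The loop in $k$ is then handled as a perturbed contraction, like the classical simplified Newton method.
\item We follow the weighted sum of the two residuals, which is what controls $\Delta_1$. This saves almost a factor $2$ when $p\ge2$, so that round constants suffice and can be checked by hand.
\item We bound the error on $U_i$ and $V_i$ by a geometric series and the error on $\Sigma_i$ by Weyl's inequality. No infinite product is needed.
\end{enumerate}
Weyl's inequality \cite[Section 8.6]{GV} is the only outside result we use. It says that the $j$-th largest singular values of $A$ and $A+B$ differ by at most $\|B\|_2$.

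\section{Approximation of Stiefel matrices}\label{sec-stiefel}

For a triplet we write $e=\max(\|E(U)\|,\|E(V)\|)$.

\begin{lemma}\label{lem-s}
If $e<1$, then
\[
1+\|\Omega\|\le(1-e)^{-1/2},\qquad
\|\Delta_1\|\le\frac{\|\Delta\|+\|\Sigma\|e}{1-e},\qquad
\|E(U(I+\Omega))\|\le e^{p+1},
\]
and likewise for $V$ and $\Lambda$. The first two bounds remain true if $s_p$ is replaced by the whole series $(1+u)^{-1/2}-1$.
\end{lemma}

\begin{proof}
Write $(1-v)^{-1/2}=\sum_{k\ge0}t_kv^k$, so that $t_0=1$ and $(2k+2)t_{k+1}=(2k+1)t_k$. The $t_k$ are positive, which gives the first bound. It implies $\|\Delta_1\|\le\frac1{1-e}\|\Delta\|+(\frac1{1-e}-1)\|\Sigma\|$, which is the second.

Let $f(v)=\sum_{k\le p}t_kv^k$ and $g(v)=1-(1-v)f(v)^2$. Then $E(U(I+\Omega))=-g(-E(U))$. The recurrence for $t_k$ gives
\[
g'=f\cdot\bigl(f-2(1-v)f'\bigr)=(2p+1)\,t_p\,v^pf .
\]
As $g(0)=0$, the polynomial $g$ is divisible by $v^{p+1}$ and has nonnegative coefficients. Their sum is $g(1)=1$, and the third bound follows.
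\end{proof}

\begin{lemma}\label{lem-c}
Let $p\ge2$ and $\nu=2\lfloor p/2\rfloor+2$, so that $\nu\ge\max(4,p+1)$. If $X$ and $\tilde X$ are skew Hermitian matrices of norm at most $3/16$, then
\[
\|c_p(X)-c_p(\tilde X)\|\le1.2\,\|X-\tilde X\|,\qquad\|E(I+c_p(X))\|\le\tfrac14\|X\|^\nu .
\]
In particular $\|c_p(X)\|\le1.2\,\|X\|$.
\end{lemma}

\begin{proof}
The series $1-\sqrt{1-v}=v/2+\cdots$ has nonnegative coefficients of sum $1$. Let $b(v)$ be its truncation at degree $N=\lfloor p/2\rfloor$, so that $c_p(u)=u-b(-u^2)$. With $r=3/16$ we have $\|X^j-\tilde X^j\|\le jr^{j-1}\|X-\tilde X\|$. So the Lipschitz constant of $c_p$ is at most the derivative of $r+1-\sqrt{1-r^2}$, which is $1+3/\sqrt{247}<1.2$.

Next, $E(I+c_p(X))=h(-X^2)$ with $h=b^2-2b+v$. This expression vanishes for the whole series, so $h$ has no term of degree at most $N$. Its other terms come from $b^2$, so their coefficients are nonnegative. Their sum is $h(1)=(1-b(1))^2\le1/4$.
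\end{proof}

\section{SVD for perturbed diagonal matrices}\label{sec-diag}

\subsection{Solving the equation $\Delta-S-X\Sigma+\Sigma Y=0$}\label{sec-solve}

Let $\kappa(\Sigma)$ be finite and let $\Delta=(\delta_{ij})$ be any $\ell\times q$ matrix. Following \cite[Proposition 4.1]{AY}, define $S$, $X=(x_{ij})\in\CC^{\ell\times\ell}$ and $Y=(y_{ij})\in\CC^{q\times q}$ by
\begin{align*}
&S_{jj}=\operatorname{Re}\delta_{jj},\qquad x_{jj}=-y_{jj}=\frac{\mathrm i\operatorname{Im}\delta_{jj}}{2\sigma_j}&&(j\le q),\\
&x_{ij}+y_{ij}=\frac{\delta_{ij}+\overline{\delta_{ji}}}{\sigma_j-\sigma_i},\qquad
x_{ij}-y_{ij}=\frac{\delta_{ij}-\overline{\delta_{ji}}}{\sigma_j+\sigma_i}&&(i,j\le q,\ i\ne j),\\
&x_{ij}=-\overline{x_{ji}}=\delta_{ij}/\sigma_j&&(j\le q<i),
\end{align*}
all other entries being zero. The matrices $X$ and $Y$ are skew Hermitian, and substitution gives $X\Sigma-\Sigma Y=\Delta-S$.

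\subsection{Error analysis}

\begin{lemma}\label{lem-lin}
Let $\kappa\ge\kappa(\Sigma)$, $K\ge K(\Sigma)$, $1\le a\le2$ and $\mu=\kappa^aK^{a-1}$. Then $\|S\|\le\|\Delta\|$, $\|\Delta-S\|\le\|\Delta\|$, and
\[
\|X\|\le\tfrac32\kappa\|\Delta\|,\qquad\|Y\|\le\kappa\|\Delta\|,\qquad\|X\|+\|Y\|\le5\cdot2^{-a}\mu\|\Delta\| .
\]
The factor $5\cdot2^{-a}$ equals $5/4$ for $a=2$ and is less than $2$ for $a=4/3$.
\end{lemma}

\begin{proof}
The bounds on $S$ and $\Delta-S$ hold entry by entry. For the skew Hermitian matrices $X$ and $Y$ it suffices to bound the row sums. We have
\[
|x_{ji}|,|y_{ji}|\le\tfrac\kappa2(|\delta_{ij}|+|\delta_{ji}|)\quad(i,j\le q),\qquad
|x_{ij}|=|x_{ji}|\le\kappa|\delta_{ij}|\quad(j\le q<i).
\]
So the rows of $Y$, and the rows of $X$ of index greater than $q$, have sum at most $\kappa\|\Delta\|$. A row $j\le q$ of $X$ has sum at most $\frac\kappa2\sum_i|\delta_{ji}|+\kappa\sum_i|\delta_{ij}|\le\frac32\kappa\|\Delta\|$.

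If $q\ge2$, then $\kappa\ge4/(|\sigma_1-\sigma_2|+|\sigma_1+\sigma_2|)\ge2/K$. Hence $\mu\ge2^{a-1}\kappa$, and the last bound follows from the previous two. If $q=1$, then $\|Y\|\le\frac\kappa2|\delta_{11}|$ and $\|X\|\le\frac\kappa2|\delta_{11}|+\kappa\sum_{i>1}|\delta_{i1}|$, so $\|X\|+\|Y\|\le\kappa\|\Delta\|\le\mu\|\Delta\|$.
\end{proof}

\begin{remark}
The factor $3/2$ is absent from \cite[Proposition 4.3]{AY}, but rectangular matrices can require it. For $\ell=3$, $q=2$, $\sigma_1=1+\sqrt2$, $\sigma_2=1$ and $\delta_{21}=\delta_{32}=1$, the other $\delta_{ij}$ being zero, one finds $\kappa(\Sigma)=\|\Delta\|=1$ and $\|X\|=3/2$.
\end{remark}

\section{Convergence analysis: reduction to one step}\label{sec-conv}

From now on $a$ and $u_0$ are those of Theorem \ref{main}.

\begin{definition}
Let $\kappa\ge\kappa(\Sigma)$, $K\ge K(\Sigma)$ and $0\le\eps\le u_0$ be real numbers, and put $\mu=\kappa^aK^{a-1}$. The triplet $(U,V,\Sigma)$ is \emph{$(\kappa,K,\eps)$-admissible} if
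\[
\mu Ke\le\eps\qquad\text{and}\qquad\mu(\|\Delta\|+Ke)\le2\eps .
\]
\end{definition}

Consider such a triplet. Let $(U',V',\Sigma')$ be its image under $H_p$, with residuals $\Delta'=\Delta_{p+1}$ and $e'$. We set
\[
\theta=\frac{\eps}{2u_0}\le\frac12,\qquad\eps'=\theta^p\eps,\qquad\xi=2.1\,\eps .
\]
We have $\mu\ge\kappa\ge1$ and $e\le\eps<1/21$. Moreover
\[
E(U')=(I+\Theta_p)^*E(U(I+\Omega))(I+\Theta_p)+E(I+\Theta_p).
\]
Lemma \ref{lem-s} therefore gives
\begin{align}
\mu\|\Delta_1\|&\le\xi,\label{D1}\\
\mu K\|E(U')\|&\le(1+\|\Theta_p\|)^2\eps^{p+1}+\mu K\|E(I+\Theta_p)\|,\label{Enew}
\end{align}
and \eqref{Enew} also holds with $V'$ and $\Psi_p$.

\begin{proposition}\label{step}
For a $(\kappa,K,\eps)$-admissible triplet, the following upper bounds hold:
\[
\begin{array}{|c|c|c|c|c|}
\hline
 & \mu\|S\| & \mu\|\Delta'\| & \mu Ke' & \|\Theta_p\|,\ \|\Psi_p\|\\ \hline
p=1 & 1/16 & 0.73\,\eps' & 0.65\,\eps' & 2.7\,\eps\\ \hline
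p\ge2 & 1/8 & 1.2\,\eps' & 0.05\,\eps' & 6\,\eps\\ \hline
\end{array}
\]
\end{proposition}

We prove this in Sections \ref{sec-p1} and \ref{sec-p2}, after deducing the theorem from it.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Admissibility is preserved.} Let $\beta=1/16$ if $p=1$ and $\beta=1/8$ if $p\ge2$. Each of the numbers $\sigma_j$ and $\sigma_j\pm\sigma_k$ ($j\ne k$) has modulus at least $1/\kappa$, and one step moves it by at most $2\|S\|\le2\beta/\kappa$. So it keeps its sign and at least the fraction $1-2\beta$ of its modulus. Hence
\[
\kappa(\Sigma')\le\kappa':=\kappa/(1-2\beta),\qquad K(\Sigma')\le K':=(1+\beta)K .
\]
Let $\mu'=(\kappa')^a(K')^{a-1}$. For $p=1$ we have $\mu'/\mu=68/49<1.39$ and $\mu'K'/(\mu K)<1.48$, so
\[
\mu'\|\Delta'\|\le1.02\,\eps',\qquad\mu'K'e'\le0.97\,\eps' .
\]
For $p\ge2$ we have $\mu'/\mu=(32/9)^{1/3}<1.53$ and $\mu'K'/(\mu K)<1.73$, so
\[
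\mu'\|\Delta'\|\le1.84\,\eps',\qquad\mu'K'e'\le0.09\,\eps' .
\]
In both cases the new triplet is $(\kappa',K',\eps')$-admissible and $\mu'\ge\frac43\mu$.

By \eqref{test} the initial triplet is $(\kappa,K,\eps)$-admissible. Each step replaces $\theta$ by $\theta^{p+1}$. So the $i$-th triplet is well defined and $(\kappa_i,K_i,\eps_i)$-admissible, with
\begin{equation}\label{epsi}
\eps_i=\Bigl(\frac\eps{2u_0}\Bigr)^{(p+1)^i-1}\eps\le2^{1-(p+1)^i}\eps,\qquad\mu_i\ge(4/3)^i .
\end{equation}

\emph{The singular vectors.} In one step, $U'-U=U(\Omega+(I+\Omega)\Theta_p)$ and $\|U\|_2\le\sqrt{1+\eps}$. By Lemma \ref{lem-s} and $\eps<1/21$,
\[
\|U'-U\|_2\le\sqrt{\frac{1+\eps}{1-\eps}}\,\bigl(1-\sqrt{1-\eps}+\|\Theta_p\|\bigr)\le1.05\,(0.51\,\eps+\|\Theta_p\|).
\]
Thus $\|U_{j+1}-U_j\|_2$ is at most $3.4\,\eps_j$ if $p=1$, and at most $6.9\,\eps_j$ if $p\ge2$. We have $\eps_{j+1}\le\eps_j/4$, except for $p=1$ and $j=0$, where $\eps_1\le\eps_0/2$. So $(U_i)$ converges, and summing over $j\ge i$ gives
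\[
\|U_i-U_\infty\|_2\le\tfrac53\cdot3.4\,\eps_i\le5.7\,\eps_i\quad(p=1),\qquad
\|U_i-U_\infty\|_2\le\tfrac43\cdot6.9\,\eps_i=9.2\,\eps_i\quad(p\ge2).
\]
The same holds for $V_i$, which proves \eqref{bUV}. Since the residuals tend to $0$, the sequence $(\Sigma_i)$ also converges and the limit solves \eqref{syst}.

\emph{The singular values.} Fix $i$. The matrices $\hat U=U_i(I+E(U_i))^{-1/2}$ and $\hat V=V_i(I+E(V_i))^{-1/2}$ have orthonormal columns. As in \eqref{D1}, Lemma \ref{lem-s} gives $\|\hat U^*M\hat V-\Sigma_i\|\le2.1\,\eps_i/\mu_i$. The method multiplies $U$ and $V$ only on the right, so $U_\infty=\hat UW_1$ and $V_\infty=\hat VW_2$ for some square matrices $W_1$, $W_2$, which must be unitary. Hence $\Sigma_\infty$ has the same singular values as $\hat U^*M\hat V$.

The signs of the $\sigma_j$ and of the $\sigma_j\pm\sigma_k$ never change along the sequence. So the diagonal entries of $\Sigma_\infty$ have, in the weak sense, the same signs and the same order of moduli as those of $\Sigma_i$. Weyl's inequality now gives $\|\Sigma_i-\Sigma_\infty\|\le2.1\,\eps_i/\mu_i$, and \eqref{bS} follows from \eqref{epsi}.
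\end{proof}

\section{Proof of Proposition \ref{step}: case $p=1$}\label{sec-p1}

Here $\mu=\kappa^2K$, $\xi\le1/16$ and $\eps^2=0.0578\,\eps'$. Write $X=X_1=\Theta_1$ and $Y=Y_1=\Psi_1$. Since $\mu K\kappa^2=\mu^2$, Lemma \ref{lem-lin} and \eqref{D1} give
\[
\mu\|S\|\le\xi\le\tfrac1{16},\qquad\|X\|+\|Y\|\le\tfrac54\xi\le2.7\,\eps,\qquad
\mu K\|X\|\|Y\|\le\tfrac32\xi^2,
\]
and $\mu K\|X\|^2,\ \mu K\|Y\|^2\le\frac94\xi^2$. The linear equation turns \eqref{Deltak} into
\[
\Delta'=-X\Delta_1+\Delta_1Y-X(\Sigma+\Delta_1)Y,
\]
where $\|\Sigma+\Delta_1\|\le\frac{17}{16}K$. Using also \eqref{Enew} with $E(I+X)=-X^2$ and $E(I+Y)=-Y^2$, we obtain
\begin{align*}
\mu\|\Delta'\|&\le\bigl(\tfrac54+\tfrac{17}{16}\cdot\tfrac32\bigr)\xi^2\le12.6\,\eps^2\le0.73\,\eps',\\
\mu Ke'&\le\bigl(1+\tfrac5{64}\bigr)^2\eps^2+\tfrac94\xi^2\le11.1\,\eps^2\le0.65\,\eps' .
\end{align*}
This is the first row of the table.\qed

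\section{Proof of Proposition \ref{step}: case $p\ge2$}\label{sec-p2}

\subsection{Notations and an identity}

Let $A=\Sigma+\Delta_1$, $\Theta_0=0$ and $\Psi_0=0$. For $0\le k\le p$ put $P_k=I+\Theta_k$, $Q_k=I+\Psi_k$ and
\[
C_k=P_k^*AQ_k-\Sigma=\Delta_{k+1}+S_1+\dots+S_k,\qquad R_k=E(P_k)AQ_k+P_k^*AE(Q_k).
\]

\begin{lemma}\label{lem-id}
For $0\le k\le p$,
\begin{equation}\label{id}
2\sum_{j=1}^{k}\Delta_{j+1}=\Theta_k^*\Delta_1+\Delta_1\Psi_k-\Theta_kC_k-C_k\Psi_k^*+R_k .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ and write $X=X_1+\dots+X_k$ and $Y=Y_1+\dots+Y_k$. The matrices $P=I+c_p(X)$ and $P^*=I+c_p(-X)$ commute, so $PP^*=I+E(P)$. The odd part of $c_p(u)$ is $u$, so $P-P^*=2X$. Likewise $QQ^*=I+E(Q)$ and $Q-Q^*=2Y$. Therefore
\begin{align*}
PC+CQ^*&=AQ+P^*A+R-P\Sigma-\Sigma Q^*\\
&=\Delta_1Q+P^*\Delta_1+R-2(X\Sigma-\Sigma Y).
\end{align*}
This says that the right side of \eqref{id} equals $2(C+X\Sigma-\Sigma Y-\Delta_1)$. So does the left side, because $X\Sigma-\Sigma Y=\sum_{j=1}^k(\Delta_j-S_j)$.
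\end{proof}

\subsection{Proof}

Put $d_k=\mu\|\Delta_k\|$ and $w_k=d_1+\dots+d_k$, with $w_0=0$. By \eqref{D1}, $d_1\le\xi$. We show by induction that
\begin{equation}\label{claim}
d_{k+1}\le\tfrac47\,\xi\,\theta^k\qquad(1\le k\le p).
\end{equation}
Fix $k$ and assume \eqref{claim} for the smaller indices.

\emph{Step 1: the corrections are small.} Since $\theta\le1/2$, we have $w_k\le\frac{11}7\xi$, and $w_k\le\frac97\xi$ if $p=2$. If $p=2$, then $\xi=0.1932\,\theta$, so $w_1\le\theta/5$ and $w_k\le\theta/4$. If $p\ge3$, then $\xi\le0.125\,\theta$, so $w_k\le\theta/5$. In both cases
\begin{equation}\label{w}
d_1\le\theta/5,\qquad w_{k-1}\le\theta/5,\qquad w_k\le\theta/4 .
\end{equation}
Let $r=\frac32w_k\le3/16$, and let $\nu$ be as in Lemma \ref{lem-c}. Then $r^{\nu-1}$ is at most $(3\theta/8)^3$ if $p=2$, and at most $(0.3\,\theta)^p$ if $p\ge3$. Both are at most $0.027\,\theta^p$. As $r\le\frac{33}{14}\xi$, we get $r^\nu\le\xi\theta^p/15$.

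Let $0\le j\le k$. By Lemma \ref{lem-lin},
\[
\|X_1+\dots+X_j\|\le\frac\kappa\mu\,r,\qquad\|Y_1+\dots+Y_j\|\le\frac23\cdot\frac\kappa\mu\,r ,
\]
so Lemma \ref{lem-c} applies to these sums. The choice $a=4/3$ gives $\mu K(\kappa/\mu)^\nu=(\kappa K)^{(4-\nu)/3}\le1$. Since $(2/3)^\nu<1/5$, we find
\begin{equation}\label{defect}
\|\Theta_j\|,\|\Psi_j\|\le1.2\,r\le0.225,\qquad
\mu K\|E(P_j)\|\le\frac{\xi\theta^p}{60},\qquad
\mu K\|E(Q_j)\|\le\frac{\xi\theta^p}{300}.
\end{equation}
By \eqref{w}, $\|A\|\le1.1\,K$, and hence
\begin{equation}\label{R}
\mu\|R_j\|\le1.1\cdot1.225\cdot\bigl(\tfrac1{60}+\tfrac1{300}\bigr)\xi\theta^p\le0.03\,\xi\theta^p .
\end{equation}

\emph{Step 2: the recurrence.} Write $\dot\Theta=\Theta_k-\Theta_{k-1}$, and define $\dot\Psi$, $\dot C$, $\dot R$ in the same way. Subtracting \eqref{id} at $k-1$ from \eqref{id} at $k$ gives
\[
2\Delta_{k+1}=(\dot\Theta^*\Delta_1+\Delta_1\dot\Psi)-(\dot\Theta C_k+C_k\dot\Psi^*)-(\Theta_{k-1}\dot C+\dot C\Psi_{k-1}^*)+\dot R ,
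\]
where $\dot C=\Delta_{k+1}-(\Delta_k-S_k)$. Lemma \ref{lem-lin} gives $\|X_j\|+\|Y_j\|\le2d_j$. Together with Lemma \ref{lem-c}, it yields
\begin{align*}
\|\dot\Theta\|+\|\dot\Psi\|&\le2.4\,d_k,&\|\Theta_{k-1}\|+\|\Psi_{k-1}\|&\le2.4\,w_{k-1},\\
\mu\|C_k\|&\le w_k+d_{k+1},&\mu\|\dot C\|&\le d_k+d_{k+1}.
\end{align*}
With \eqref{R} we obtain
\[
d_{k+1}\le1.2\,d_k(d_1+w_k+d_{k+1})+1.2\,w_{k-1}(d_k+d_{k+1})+0.03\,\xi\theta^p,
\]
that is,
\[
(1-1.2\,w_k)\,d_{k+1}\le1.2\,(d_1+w_{k-1}+w_k)\,d_k+0.03\,\xi\theta^p .
\]
We now insert \eqref{w}. If $k=1$, then $w_0=0$, $w_1=d_1$ and $\theta^p\le\theta/2$, so
\[
0.88\,d_2\le(0.48+0.015)\,\xi\theta\le0.88\cdot\tfrac47\,\xi\theta .
\]
If $k\ge2$, then $d_k\le\frac47\xi\theta^{k-1}$ and $\theta^p\le\theta^k$, so
\[
0.85\,d_{k+1}\le\bigl(0.78\cdot\tfrac47+0.03\bigr)\xi\theta^k\le0.85\cdot\tfrac47\,\xi\theta^k .
\]
This proves \eqref{claim}.

\emph{Step 3: conclusion.} Take $k=p$ and recall that $\xi\theta^p=2.1\,\eps'$. By \eqref{w}, \eqref{claim} and \eqref{defect},
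\[
\mu\|S\|\le w_p\le\tfrac18,\qquad\mu\|\Delta'\|=d_{p+1}\le1.2\,\eps',\qquad
\|\Theta_p\|,\|\Psi_p\|\le1.2\cdot\tfrac{33}{14}\,\xi\le6\,\eps .
\]
Finally $\eps^{p+1}=(2u_0)^p\eps'\le0.092^2\,\eps'$, so \eqref{Enew} and \eqref{defect} give
\[
\mu Ke'\le\bigl(1.225^2\cdot0.092^2+0.035\bigr)\eps'\le0.05\,\eps' .
\]
This is the second row of the table. Proposition \ref{step} is proved, and with it Theorem \ref{main}.\qed

\end{document}
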